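\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\title{Reaching the regular zeros of an odd map: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Musin associated with an odd $C^2$ map $S^n\to\R^n$ a family of linear
models indexed by antipodal pairs. He proved that continuation leads to
each regular zero from an open set of these models. We give a short
proof, valid for odd $C^1$ maps. On the tangent plane at the start, the
homotopy equation is exactly $v=tN(v)$, where $N$ does not depend on $t$.
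For a start near a regular zero, $N$ contracts the ball centered at that
zero and passing through the start. Convexity of this ball then gives
the whole branch. For $C^2$ maps the proof also yields an explicit radius
of successful starts, in terms of the second derivative and the
conditioning of the zero. In addition, we deduce Musin's tracking theorem
for regular zero graphs of $C^2$ homotopies from one inequality.
\end{abstract}

\section{Introduction}\label{sec:introduction}
The Borsuk--Ulam theorem says that a continuous odd map $f:S^n\to\R^n$
vanishes somewhere, but it does not say where. To locate a zero one can
take a model $g$ whose only zeros are a known antipodal pair, and follow
the zeros of $(1-t)g+tf$ from $t=0$ to $t=1$. One such run produces at
most one zero pair of $f$. To obtain the others, the model has to vary.

\paragraph{The theorem.}
Musin~\cite{Musin} uses the models $g_p(x)=Df_p(P_px)$, where $p\in S^n$,
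the derivative $Df_p$ is invertible, and $P_p$ projects orthogonally onto
$p^\perp$. His reachability theorem~\cite[Theorem~4.2]{Musin} concerns a
regular zero $q$ of an odd $C^2$ map. It states that for every start $p$
close to $q$, the branch issuing from $p$ is a regular graph over $[0,1]$
ending at $q$. This is the basis of his search for all regular solutions,
and it is the main result reproved here.

\paragraph{Why one inequality is enough.}
The proof in~\cite{Musin} perturbs the constant branch that occurs for
$p=q$. It writes the homotopy in a chart at $q$ as a function of the
point, the time and the start. Compactness in time supplies a radius and
a set of starts for which two estimates hold uniformly, one on the
derivative and one on the residual. The contraction principle is applied,
and the set of starts is reduced again to identify the initial point.

We work at $p$ and extend $f$ homogeneously. On the tangent plane
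$p+p^\perp$ the model is linear, and the homotopy equation becomes
\[
 v=tN(v),\qquad N(v)=v-(Df_p)^{-1}f(p+v).
\]
The start is $v=0$, and the target is a fixed point $w$ of $N$. Take the
ball with center $w$ whose boundary passes through $0$. If $\|DN\|<1$ on
this ball, then $N$ maps it into itself, because $N$ fixes the center.
So does $tN$, because the ball is convex and contains $0$.

We still use the contraction principle. However, its hypothesis is now a
single inequality in which $t$ does not occur. There is no residual to
estimate and no radius to choose, and both endpoints can be read from
the equation.

\paragraph{Following the branch.}
The numerical companion of reachability is the tracking
theorem~\cite[Theorem~3.1]{Musin}, which applies to a regular zero graph
of a $C^2$ homotopy. Its original proof bounds the velocity and
acceleration of the graph and the error in the computed tangent. It then
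runs two inductions in one chart and repeats them with distortion factors
for changes of chart. We estimate the residual, which is the same in
every chart, and never differentiate the graph. If a step of length $h$
turns an error $e$ into $e^+$, Taylor's formula gives
$e^+\le C(e+h^2)^2$ for small $e$ and $h$. Every assertion of the theorem
follows from this. We do not reproduce the formulas for the constants
given in~\cite{Musin}; they are not part of the statement.

\paragraph{Relation to earlier work.}
Both theorems are Musin's, as is the remark that $C^1$ smoothness is
enough for reachability. Our tools are classical. Restricting a
homogeneous system to a tangent plane is the device behind Shub's
projective Newton method; see~\cite[Section~4]{DMS}. On that plane Musin's
deformation is the \emph{affine homotopy} of the engineering
literature~\cite{WayburnSeader}, \cite[Section~2.1]{WangTopputo}. The map
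$N$ is the simplified Newton map, whose contraction property underlies
Krawczyk's and Moore's tests for zeros; see~\cite{GuillemotLairez}. The
curve of fixed points of $tN$, for a nonexpansive self-map of a convex
set, goes back to Browder~\cite{Browder} and Halpern~\cite{Halpern}.
Residual estimates for Euler--Newton steps are used
in~\cite[Chapter~5]{AllgowerGeorg}. What we add is the observation that
Musin's branch, for a start near a regular zero, is a Browder--Halpern
curve, together with the resulting proof and the shorter deduction of
the tracking theorem.

Sections~\ref{sec:branch} and~\ref{sec:tracking} prove the two theorems
independently of each other, and Section~\ref{sec:starts} computes a
radius of successful starts. Beyond elementary calculus we use only
Banach's contraction principle and the local implicit function theorem.
No result of~\cite{Musin} is assumed.

\section{The branch as a curve of fixed points}\label{sec:branch}
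We fix the terminology and then prove reachability.

Norms are Euclidean norms and the associated operator norms. The class
of $p\in S^n$ in $\mathbb{RP}^n$ is $[p]$, and $Df_p:p^\perp\to\R^n$ is the
derivative along the sphere. A zero $q$ is \emph{regular} if $Df_q$ is
invertible. A \emph{regular graph} of a homotopy $F$ is a curve
$\{(x(t),t):0\le t\le1\}$, with $x$ of class $C^1$, on which $F=0$ and
$D_xF$ is invertible. The \emph{branch from $p$} is the connected
component of $F^{-1}(0)$ that contains $(p,0)$.

\begin{thm}[Reachability; Musin]\label{thm:reach}
For an odd $C^1$ map $f:S^n\to\R^n$, let $\mathcal P\subset\mathbb{RP}^n$
consist of the classes $[p]$ with $Df_p$ invertible. The maps
\[
 g_p(x)=Df_p(P_px),\qquad F_p(x,t)=(1-t)g_p(x)+tf(x)
\]
depend only on $[p]\in\mathcal P$, and the only zeros of $g_p$ on $S^n$
are $\pm p$. If $q$ is a regular zero of $f$, then for all $p$
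sufficiently close to $q$ we have $[p]\in\mathcal P$, and the branch of
$F_p$ from $p$ is a regular graph ending at $(q,1)$.
\end{thm}

\begin{proof}
Extend $f$ to $\R^{n+1}\setminus\{0\}$ by $f(\lambda x)=\lambda f(x)$ for
$\lambda>0$, and write $f'$ for the derivative of the extension. Then
$Df_p=f'(p)|_{p^\perp}$. Since $f$ is odd, $f'$ is even, so $Df_{-p}=Df_p$
and $g_{-p}=g_p$. If $A=Df_p$ is invertible, the kernel of $g_p=AP_p$ is
$\R p$. This proves the assertions about the models.

The map $F_p(\cdot,t)$ is now homogeneous. Central projection therefore
identifies its zeros on the open hemisphere about $p$ with its zeros on
the plane $p+p^\perp$, and preserves their regularity. For $v\in p^\perp$
we have $g_p(p+v)=Av$, whence
\begin{equation}\label{eq:identity}
 F_p(p+v,t)=A\bigl(v-tN(v)\bigr),\qquad N(v)=v-A^{-1}f(p+v).
\end{equation}

Let $p$ be close to the regular zero $q$, so that $A$ is invertible. The
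ray through $q$ meets the plane at a point $p+w$, and $N(w)=w$. Put
\[
 B=\{v\in p^\perp:\|v-w\|\le\|w\|\}.
\]
As $p\to q$, the norm $\|A^{-1}\|$ stays bounded and the set $p+B$ shrinks
to $q$. Thus, for $p$ close enough to $q$,
\begin{equation}\label{eq:contraction}
 \max_{v\in B}\|DN(v)\|
 \le\|A^{-1}\|\,\max_{v\in B}\|f'(p)-f'(p+v)\|<1.
\end{equation}
Hence $N$ is a contraction on $B$. It fixes the center, so $N(B)\subset B$.
Since $B$ is convex and contains $0$, each $tN$ with $0\le t\le1$ is also a
contraction of $B$ into itself. Let $v(t)$ be its unique fixed point in
$B$. Then $v(0)=0$ and $v(1)=w$.

The graph of $v$ is the compact set $\{(u,t)\in B\times[0,1]:u=tN(u)\}$,
so $v$ is continuous. By~\eqref{eq:contraction}, $I-tDN$ is invertible
along this graph. The implicit function theorem shows that $v$ is $C^1$
and that its graph is open in the zero set. Being also compact and
connected, the graph is the whole branch.
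\end{proof}

Closeness of $p$ to $q$ was used only to obtain $[p]\in\mathcal P$,
$\langle p,q\rangle>0$ and~\eqref{eq:contraction}. Every start with these
three properties reaches $q$. The other zeros of $f$ may be degenerate.

\section{Following a regular graph}\label{sec:tracking}
Theorem~\ref{thm:reach} produces a regular graph. We next show that
prediction and correction follow any such graph of a $C^2$ homotopy, in
exact arithmetic.

Let $M$ be a smooth Riemannian $n$-manifold without boundary, let
$F:M\times[0,1]\to\R^n$ be $C^2$, and let $x(t)$ define a regular graph of
$F$. Put $J=D_xF$. Fix finitely many charts and a compact set $Q_j$ in the
domain of each, so that the interiors of the $Q_j$ cover $x([0,1])$. The
Euler--Newton step of length $h$ takes $(y,t)$ to $(y^+,t+h)$, where
\begin{equation}\label{eq:step}
 \begin{aligned}
 J(y,t)\,\xi&=-\partial_tF(y,t),&\qquad z&=y+h\xi,\\
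 J(z,t+h)\,s&=-F(z,t+h),& y^+&=z+s.
 \end{aligned}
\end{equation}
It may be carried out in any chart with $y\in Q_j$. For $h=0$ the first
line is unnecessary, and the step is an ordinary Newton iteration.

\begin{thm}[Tracking; Musin]\label{thm:track}
In this setting there exist $h_0,\eta_0,C_0,C_1>0$ with the following
properties. Given $\bar h>0$, put
$K=\lceil\max\{\bar h^{-1},h_0^{-1}\}\rceil$, $h=1/K$ and $t_k=kh$.
Starting from a point $y_0$ with $\dist(y_0,x(0))\le\eta_0$, compute
$y_1,\dots,y_K$ by~\eqref{eq:step}.
\begin{enumerate}
\item[\textup{(a)}] Every step is defined, and
$\dist(y_k,x(t_k))\le\eta_0$ for all $k$.
\item[\textup{(b)}] If $y_0=x(0)$, then $\dist(y_k,x(t_k))\le C_0h^4$ for
all $k$.
\item[\textup{(c)}] For any $\delta>0$, Newton's method for $F(\cdot,1)$,
started at $y_K$, has residual at most $\delta$ after
\[
 m=\bigl\lceil\log_2\bigl(1+\max\{0,\log_2(C_1/\delta)\}\bigr)\bigr\rceil
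\]
iterations. Altogether at most $2K+m$ linear systems are solved.
\end{enumerate}
\end{thm}

All three parts come from the following estimate.

\begin{lemma}[One step]\label{lem:step}
There are $\rho\in(0,1]$ and $C,\Lambda>0$ with this property. If
$0\le t\le t+h\le1$, $h\le\rho$ and $e=\dist(y,x(t))\le\rho$, then
$\|F(y,t)\|\le\Lambda e$, the step~\eqref{eq:step} is defined, and
\begin{equation}\label{eq:one-step}
 \dist(y^+,x(t+h))\le C(e+h^2)^2.
\end{equation}
\end{lemma}

\begin{proof}
Enlarge each $Q_j$ to a compact neighborhood inside its chart. On these
finitely many sets the first two derivatives of $F$ are bounded, and
coordinate distance is comparable with $\dist$. The graph is compact, so
$J^{-1}$ is bounded on a thin tube about it. All implied constants below
are therefore uniform. Since
$F(u,\tau)=J(x(\tau),\tau)(u-x(\tau))+O(\|u-x(\tau)\|^2)$, on a thinner
tube we have
\begin{equation}\label{eq:residual}
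 \Lambda^{-1}\dist(u,x(\tau))\le\|F(u,\tau)\|\le\Lambda\dist(u,x(\tau))
\end{equation}
for some $\Lambda$.

For small $\rho$ the point $(y,t)$ lies in this tube, so $\xi=O(1)$ and
$z-y=O(h)$. By uniform continuity of $x$, the point $(z,t+h)$ also lies in
the tube when $\rho$ is small. Hence $s$ is defined. The two equations
in~\eqref{eq:step} cancel the linear terms of two Taylor expansions:
\[
 F(z,t+h)=F(y,t)+O(h^2),\qquad F(y^+,t+h)=O(\|s\|^2).
\]
The first gives $s=O(e+h^2)$. For small $\rho$, therefore, both segments
$[y,z]$ and $[z,y^+]$ stay in the enlarged $Q_j$, as the expansions
require, and $(y^+,t+h)$ lies in the tube. The second expansion
and~\eqref{eq:residual} now give~\eqref{eq:one-step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Take $h_0=\eta_0=\min\{\rho,1/(4C)\}$, $C_0=4C$ and $C_1=\Lambda/C$. Then
$h^2\le h\le\eta_0\le\rho$. For any $\eta\in[h^2,\eta_0]$,
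inequality~\eqref{eq:one-step} turns an error at most $\eta$ into an error
at most $4C\eta^2\le\eta$. Induction gives (a) with $\eta=\eta_0$ and (b)
with $\eta=h^2$.

For (c), apply~\eqref{eq:one-step} with $t=1$ and $h=0$. The errors of the
Newton iterates satisfy $Ce_{j+1}\le(Ce_j)^2$ and $Ce_0\le1/4$. They do not
increase, and $Ce_m\le2^{-2^m}$. The residual is thus at most
$\Lambda e_m\le C_12^{-2^m}\le\delta$. Each of the $K$ steps solves two
linear systems, and each Newton iteration solves one.
\end{proof}

\section{A finite set of starts}\label{sec:starts}
A finite search needs a lower bound for the size of the successful
neighborhoods. Such a bound appears as a resolution assumption
in~\cite[Section~4.3]{Musin}. For $C^2$ maps one can be read
from~\eqref{eq:contraction}. It has the form familiar from the local
theory of Newton's method.

\begin{cor}[An explicit radius]\label{cor:radius}
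Let $f:S^n\to\R^n$ be odd and $C^2$, and let $L>0$ bound on $S^n$ the norm
of the second derivative of its homogeneous extension. Let $q$ be a zero
at which the least singular value satisfies
$\sigma_{\min}(Df_q)\ge\alpha>0$. Then the conclusion of
Theorem~\ref{thm:reach} holds for every $p$ with
\[
 \dist(p,q)\le r_*=\min\Bigl\{\frac12,\frac{\alpha}{4L}\Bigr\}.
\]
\end{cor}

\begin{proof}
Put $\theta=\dist(p,q)$, so that $\cos\theta\ge7/8$ and
$L\theta\le\alpha/4$. Integration along a great circle gives
$\|f'(p)-f'(q)\|\le L\theta$. By homogeneity $f'(q)q=f(q)=0$, so
$f'(q)=Df_qP_q$. A unit vector $u\perp p$ has
$|\langle u,q\rangle|\le\sin\theta$, and hence $\|P_qu\|\ge\cos\theta$.
Consequently
\[
 \sigma_{\min}(Df_p)\ge\alpha\cos\theta-L\theta\ge\tfrac58\alpha,
\]
and in particular $[p]\in\mathcal P$.

The second derivative of the extension is homogeneous of degree $-1$. Its
norm is therefore at most $L$ wherever $\|x\|\ge1$, which includes the
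plane $p+p^\perp$. For $v\in B$ we have $\|v\|\le2\|w\|=2\tan\theta$, so
\[
 \|f'(p)-f'(p+v)\|\le2L\tan\theta
 \le\frac{2L\theta}{\cos\theta}\le\tfrac47\alpha.
\]
Since $4/7<5/8$, inequality~\eqref{eq:contraction} holds.
\end{proof}

Suppose that the same $\alpha$ is valid at every zero of $f$. Then any
subset of $\mathbb{RP}^n$ with covering radius at most $r_*$ contains a
successful start for each zero pair. In fixed dimension,
$O((1+L/\alpha)^n)$ starts are enough, and Theorem~\ref{thm:track} applies
to each of the branches given by the corollary. The bounds $\alpha$ and
$L$ must be known beforehand. Nothing is claimed about starts farther
than $r_*$ from every zero.

\end{document}
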